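# Approximately Lossless Transformations on Finite Alphabets: A Sharp Testing Threshold and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformation of a feature vector is $\delta$-lossless if it raises the minimum risk by at most $\delta$ for every loss with values in $[0,1]$ and any finite action set. Györfi, Linder and Walk gave a sufficient condition for this in terms of mutual information. We ask whether another method can recognize more, for finite alphabets with $N$ labels. The task is to tell $(a/\log N)$-lossless transformations from those with worst-case excess risk at least $\delta$. Let $\kappa(\delta)\approx2\delta^2$ be the optimal function in Pinsker's inequality. When the conditional distribution given the transformed features is known, a bounded number of samples suffices if $a<\kappa(\delta)$, while $\exp(N^c)$ samples are needed in the worst case if $a>\kappa(\delta)$. For feature selection in a known hidden Markov model, the same constant separates randomized polynomial time from a problem at least as hard as quadratic residuosity and graph isomorphism. With tolerance $(\log N)^{-1+\epsilon}$ the problem is PSPACE-complete, as is the gap version of Blackwell's comparison of two such models. Finally, no closed-form information measure, in a sense made precise, approximates the worst-case excess risk uniformly in $N$.

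## 1 Introduction

Let a label $Y$ and a feature vector $X$ take values in finite sets $\mathcal Y$ and $\mathcal X$, and put $N=|\mathcal Y|$. For a finite action set $\mathcal D$ and a loss $\ell:\mathcal Y\times\mathcal D\to[0,1]$, the minimum risk is
$$L^*_\ell(Y|X)=\min_{f:\mathcal X\to\mathcal D}\mathbb E[\ell(Y,f(X))].$$
Suppose that $X$ must be replaced by $T(X)$ before the decision problem is known.

**Definition 1.** The *worst-case excess risk* of $T$ is
$$\Delta=\sup_{\mathcal D,\,\ell}\big(L^*_\ell(Y|T(X))-L^*_\ell(Y|X)\big).$$
The transformation is *$\delta$-lossless* if $\Delta\le\delta$.

This is the notion of Györfi, Linder and Walk [1] for losses bounded by one, when predictions may be arbitrary real numbers. They showed that $\Delta=0$ exactly when $Y\to T(X)\to X$ is a Markov chain, and studied how to test this property. For approximate losslessness they proved
$$\Delta\le\sqrt{I/2},\qquad\text{where } I=I(Y;X)-I(Y;T(X)).\tag{1}$$

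Exact losslessness is rare, so one would like to recognize $\delta$-lossless transformations. Inequality (1) recognizes some of them. Could a better test, algorithm or information measure recognize the others?

We show that in the worst case none of the three goes much further. Fix $\delta\in(0,1)$ and consider
$$\mathcal H_0:\Delta\le\tau\qquad\text{against}\qquad\mathcal H_1:\Delta\ge\delta.\tag{2}$$
The sharp form of (1) separates these hypotheses up to the tolerance $\tau\approx\kappa(\delta)/\log N$. We prove the following about larger tolerances.

- *Tests.* Suppose the conditional distribution given $T(X)$ is known. At this tolerance, constant included, the worst-case sample size jumps from $O(1)$ to at least $\exp(N^c)$ (Theorem 2).
- *Algorithms.* For feature selection in a known hidden Markov model, the problem becomes at least as hard as quadratic residuosity at the same point. At $\tau=(\log N)^{-1+\epsilon}$ it is PSPACE-complete (Theorem 3).
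- *Information measures.* No closed-form expression in the joint probabilities improves the tolerance by more than a factor of order $\log\log N$ (Theorem 4).

The reason is that losslessness can be checked separately for each value of $T(X)$, while $\delta$-losslessness cannot. Information lost at one value can be made up for at other values. Whether this is possible is a global question, in which hard problems can be encoded.

*Relationship with prior work:*

The quantity $\Delta$ is a Bayesian version of Le Cam's deficiency [2], which quantifies Blackwell's order [3]. The distinction between small deficiency and approximate conditional independence ("insufficiency") also goes back to Le Cam [4, Chapter 5]. Raginsky [5] related deficiencies to mutual information. Omanwar, Alajaji and Linder [6] extended (1) to Rényi, Jensen–Shannon and Sibson measures.

Shah and Peters [7] proved that conditional independence has no nontrivial test of uniform level. Sutherland [8] ruled out pointwise consistent tests, which answers the question about universal tests in [1]. There the conditional distributions are unknown. In our lower bounds they are known, and testing $\Delta=0$ against $\Delta\ge\delta$ is easy.

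Theorem 1 below combines known facts. To our knowledge Theorems 2–4 are new. Their proofs borrow several ideas. Shifting a uniformly distributed level is familiar from quantum embezzlement [9]. Local samplers were used for hardness of entropy approximation in [10]. We use Shen's version [11] of Shamir's arithmetization [12]. Iterative solution of exponentially large games in polynomial space follows [13, 14]. Theorem 4 uses a locality argument of the kind developed in [15].

*Organization:*

Section 2 treats testing from data, and Section 3 treats algorithms and information measures. Section 4 gives applications. The longer proofs are in Section 5, and Section 6 concludes.

## 2 Testing the $\delta$-losslessness property

### 2.1 Excess risk and mutual information

Logarithms are natural. We write $h$ for binary entropy and $\mathrm{kl}$ for binary relative entropy. For a gain $u=1-\ell$ and an observation $A$, let $G_u(A)=\max_f\mathbb E\,u(Y,f(A))$. For two observations $A,B$ of the same label, let
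$$\operatorname{def}(A,B)=\sup_u\big(G_u(B)-G_u(A)\big).$$
Thus $\Delta=\operatorname{def}(T(X),X)$. Let $\mathcal B$ be the alphabet of $B$. Le Cam's randomization criterion reads
$$\operatorname{def}(A,B)=\min_Kd_{TV}\big(P_{YB},P_{Y,K(A)}\big)=\max_{u:\mathcal Y\times\mathcal B\to[0,1]}\big(\mathbb E\,u(Y,B)-G_u(A)\big),\tag{3}$$
where $K$ ranges over Markov kernels. Indeed, the last two expressions agree by the minimax theorem. The last is at most $\operatorname{def}(A,B)$. The middle one is at least $\operatorname{def}(A,B)$, because any rule for $B$ can be applied to $K(A)$.

The optimal function in Pinsker's inequality [16] is
$$\kappa(\delta)=\min_{0\le p\le1-\delta}\mathrm{kl}(p+\delta\,\|\,p).$$
It is nondecreasing and convex, and continuous on $[0,1)$. It satisfies $2\delta^2\le\kappa(\delta)=2\delta^2+O(\delta^4)$ as $\delta\to0$. Put
$$V=\mathbb E\Big(1-\frac{P(Y|T(X))}{P(Y|X)}\Big)_+ .$$

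**Theorem 1.** *We have $\Delta\le V$ and $\kappa(V)\le I\le\Delta\log N+h(\Delta)$.*

*Proof.* Let $Q(y,x)=P(x)P(y|T(x))$. Then $V=d_{TV}(P,Q)$ and $I=D(P\|Q)$, so data processing gives $I\ge\kappa(V)$. Since $Q$ is the law of $(Y,K(T(X)))$ for $K=P_{X|T(X)}$, (3) gives $\Delta\le V$.

Now let $(\tilde Y,\tilde X)$ have the law of $(Y,K(T(X)))$ for an optimal $K$. Couple it with $(Y,X)$ so that the event $E$ that the pairs agree has probability $1-\Delta$. Then
$$H(Y|T(X))\le H(\tilde Y|\tilde X)\le h(\Delta)+\Delta\log N+\mathbb P(E)H(Y|X,E),$$
and the last term is at most $H(Y|X)$. ∎

### 2.2 A sharp threshold

Suppose that $T$ and the conditional distribution of $(Y,X)$ given $T(X)$ are known, while the distribution of $T(X)$ is not. From i.i.d. copies $(X_i,Y_i)$, $i\le n$, form
$$V_n=\frac1n\sum_{i=1}^n\Big(1-\frac{P(Y_i|T(X_i))}{P(Y_i|X_i)}\Big)_+ .$$
In Theorems 2 and 3, $N$ is assumed to exceed a constant depending only on the fixed parameters.

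**Theorem 2.** *Fix $\delta\in(0,1)$ and $a>0$, and consider (2) in this setting with $\tau=a/\log N$.*

*(a) If $a<\kappa(\delta)$, there is a $\delta'<\delta$, depending only on $a$ and $\delta$, such that rejecting when $V_n\ge(\delta+\delta')/2$ has both error probabilities at most $e^{-n(\delta-\delta')^2/2}$.*

*(b) If $a>\kappa(\delta)$, there is a $c>0$ with the following property. For every large $N$ there are a transformation and a conditional distribution for which every test with both worst-case error probabilities at most $1/3$ needs $n\ge\exp(N^c)$.*

*Proof of (a).* Choose $\delta'<\delta$ with $\kappa(\delta')>a$. Under $\mathcal H_0$, Theorem 1 gives
$$\kappa(V)\le a+h(a/\log N)<\kappa(\delta')$$
for large $N$, so $V<\delta'$. Under $\mathcal H_1$ we have $V\ge\delta$. Apply Hoeffding's inequality. ∎

Part (b) is proved in Section 5.2.

*Remarks:*

(i) The errors in (a) are summable, so the test is strongly consistent.

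(ii) In case (a), the condition $I<\kappa(\delta)$ holds throughout $\mathcal H_0$ and fails throughout $\mathcal H_1$. By (b), testing becomes infeasible just beyond the tolerance that this condition handles.

## 3 Computing the worst-case excess risk

### 3.1 Hidden Markov models

Now let the whole distribution be known. A *hidden Markov model* (HMM) generates pairs $(Y^{(i)},X^{(i)})$, $i=1,\dots,d$, from a fixed initial state. It is given by explicit rational tables $P_i(s_i,y,x\mid s_{i-1})$. The alphabets may depend on $i$ and may be singletons. The label $Y$ and the feature vector $X$ are the two emitted sequences, so $N$ is the product of the sizes of the label alphabets.

The input consists of the tables and a set $S\subset\{1,\dots,d\}$, and $T(X)=X_S$. One can sample from the model and evaluate $P(y|x)$ and $P(y|x_S)$ in polynomial time.

**Theorem 3.** *Fix $\delta\in(0,1)$. Consider deciding (2) for such inputs, under the promise that one of the hypotheses holds.*

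*(a) If $\tau=a/\log N$ with fixed $a<\kappa(\delta)$, the problem is solvable in randomized polynomial time.*

*(b) If $\tau=a/\log N$ with fixed $a>\kappa(\delta)$, then quadratic residuosity and graph isomorphism reduce to it in polynomial time.*

*(c) If $\tau=(\log N)^{-1+\epsilon}$ with fixed $\epsilon\in(0,1)$, or if $\tau\in(0,\delta)$ is constant, the problem is PSPACE-complete.*

*The hardness statements hold when $T$ deletes a single feature with an alphabet of constant size. In (c) this feature can be binary if $\delta<1/2$.*

Here quadratic residuosity asks whether a given unit modulo a product of two distinct odd primes is a square. Part (a) follows by running the test of Theorem 2(a) on simulated data. Parts (b) and (c) are proved in Sections 5.3 and 5.4.

### 3.2 Closed-form information measures

**Definition 2.** Consider expressions whose variables range over $\mathcal Y$, $\mathcal X$ or the alphabet $\mathcal T$ of $T(X)$. The basic expressions are $P(y,x)$, the indicator of $T(x)=t$, and indicators of equality between variables. New expressions are formed in two ways:

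- by applying an arbitrary function to finitely many expressions;
- by binding a variable, that is, applying an arbitrary function to the multiset of values that an expression takes as this variable runs through its alphabet.

An *information formula* is an expression without free variables.

Binding includes sums, maxima and minima. Examples are therefore conditional $f$-informations, the Rényi, Arimoto and Sibson measures, maximal leakage, quantiles of the information density, and any function of finitely many of these.

**Theorem 4.** *For every information formula $F$ and every $\delta\in(0,1)$ there is a constant $C$ such that the following holds for arbitrarily large $N$. There are two distributions, with the same alphabets and the same $T$, on which $F$ takes the same value, although one has*
$$\Delta\le C\,\frac{\log\log N}{\log N}$$
*and the other has $\Delta\ge\delta$.*

The proof, in Section 5.5, needs no complexity assumption. In particular, any formula that bounds $\Delta$ from above is at least $0.99$ on some transformations whose worst-case excess risk is arbitrarily small.

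## 4 Applications

### 4.1 Comparison of experiments

By (3), $\operatorname{def}(A,B)=0$ means that $A$ dominates $B$ in Blackwell's order. Equivalently, the channel from $Y$ to $B$ is a degraded version of the channel from $Y$ to $A$.

**Corollary 1.** *Fix $\delta\in(0,1)$. Given HMMs for $(Y,A)$ and $(Y,B)$ with $Y$ uniform, it is PSPACE-complete to distinguish $\operatorname{def}(A,B)=0$ from $\operatorname{def}(A,B)\ge\delta$.*

*Proof.* Combine Lemma 5 with inequality (5) for hardness. Lemma 6 gives membership. ∎

### 4.2 Feature selection

In [1] it is asked how to search efficiently for a smallest lossless set of features. For the approximate version of this question, even crude answers are hard.

**Corollary 2.** *Fix $0<\tau<\delta<1$ and $\epsilon\in(0,1)$. For HMMs with $d$ features, it is PSPACE-hard to distinguish the following cases:*

- *some set of at most $d^\epsilon$ features is $\tau$-lossless;*
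- *every set with $\Delta<\delta$ contains at least $d-d^\epsilon$ features.*

*Proof.* Take an instance from Theorem 3(c) with $d_1$ retained features, and identify the alphabet of the deleted feature with a cyclic group. Replace that feature by $\lceil d_1^{1/\epsilon}\rceil$ shares, uniform subject to their sum being the deleted feature. This is again an HMM, and no minimum risk changes. Under $\mathcal H_0$ the $d_1$ retained features are $\tau$-lossless. Any proper subset of the shares is independent of the label and the retained features. So under $\mathcal H_1$, every set that omits a share has $\Delta\ge\delta$. ∎

### 4.3 Information bottleneck

The transformations that (1) fails to recognize can be much more economical than those it recognizes. Let $Y=(Y_1,\dots,Y_m)$, where the $Y_i=(J_i,C_i)$ are independent and uniform on $\{1,\dots,k\}\times\{0,1\}$. Let $L$ be independent and uniform on $\{1,\dots,m\}$. Let $B\in\{0,1\}^k$ be uniform subject to $B_{J_L}=C_L$. Put
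$$T=(L,Y_1,\dots,Y_{L-1}),\qquad X=(T,B).$$

From $T$ with $L=l\ge2$ one can generate an observation that, jointly with $Y$, is distributed as $X$ given $L=l-1$. Hence $T$ is $(1/m)$-lossless by (3), and $H(T)\le\log m+m\log(2k)$.

Now let $Z$ be any representation with $Y\to X\to Z$. Since $J_L$ is independent of $(X,Z)$,
$$I(Y;X|Z)\ge I(Y_L;B|Z,T)=\frac1k\sum_{j}H(B_j|Z,T)\ge\frac{H(B|Z,T)}k\ge\log2-\frac{I(X;Z)}k .$$
For the bound (1) to certify even excess risk $1/2$, one therefore needs $I(X;Z)\ge(\log2-1/2)k$. For fixed $m$ this is exponential in the rate of $T$.

## 5 Proofs of Theorems 2–4

### 5.1 The basic construction

Fix rationals $0<p_0<p_1<1$ with $p_1-p_0>\delta$, and set
$$\eta=(p_1-p_0-\delta)/4,\qquad I_0=\mathrm{kl}(p_1\|p_0).$$
When $a>\kappa(\delta)$, continuity lets us choose them with $I_0<a$.

Choose an integer $g$ such that $p_0g$ is an integer. Let $\mathcal W$ be the family of subsets of $\{1,\dots,g\}$ of size $p_0g$. Consider the channel that, on input $c$, outputs with probability $p_1$ a uniform member of $\mathcal W$ containing $c$, and otherwise a uniform member not containing $c$. If $\delta<1/2$ and the value of $I_0$ does not matter, the choice $p_0=1/2$, $g=2$ makes the output binary.

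**Lemma 1.** *There are a block length $s$ and a code with at most $e^{sI_0}$ messages such that the following holds. Let $m$ be a multiple of $s$, and let $M$ consist of $m/s$ independent uniform messages. Let $C_1,\dots,C_m$ be the concatenated codewords and $W_1,\dots,W_m$ the channel outputs. Then*
$$\gamma_i=\max_{w\in\mathcal W}\mathbb P(C_i\in w\mid W_1,\dots,W_{i-1})$$
*satisfies $\gamma_i\ge p_0$ and $\frac1m\sum_i\mathbb E\gamma_i\le p_0+\eta$.*

*Proof.* Averaging over $w$ gives $\gamma_i\ge p_0$. By independence of the blocks we may take $m=s$.

Let $U$ be uniform on $\mathcal W$. The likelihood ratio $P(w|c)/U(w)$ equals $p_1/p_0$ if $c\in w$, and $(1-p_1)/(1-p_0)$ otherwise. Thus $D(P_{W|c}\|U)=I_0$ for all $c$. A uniform input gives a uniform output, so the capacity is $I_0$.

For any $\zeta>0$, the channel coding theorem and Fano's inequality give a code with at most $e^{sI_0}$ messages and $I(M;W_1,\dots,W_s)\ge s(I_0-\zeta)$. By the chain rule this information equals $sI_0-\sum_i\mathbb ED_i$, where $D_i=D(P_{W_i|W_{<i}}\|U)$. Hence $\frac1s\sum_i\mathbb ED_i\le\zeta$.

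With $\lambda=p_1/p_0-(1-p_1)/(1-p_0)>0$, we have
$$|\mathcal W|\,\mathbb P(W_i=w\mid W_{<i})=1+\lambda\big(\mathbb P(C_i\in w\mid W_{<i})-p_0\big).$$
Pinsker's inequality gives $\gamma_i-p_0\le|\mathcal W|\sqrt{D_i/2}\,/\lambda$. Average, use Jensen's inequality, and take $\zeta$ small. ∎

A *tag* is a triple $(L,Y',X')$, independent of the variables in Lemma 1, with *level* $L\in\{1,\dots,m\}$. Given a tag, define
$$Y=(M,Y'),\qquad T(X)=(L,X',W_1,\dots,W_{L-1}),\qquad X=(T(X),W_L).$$
If $Y'$ has an alphabet of size $N'$, then
$$\log N\le mI_0+\log N'.\tag{4}$$

Call the tag *movable* if $L$ is uniform and, for each $l\ge2$, some kernel applied to $X'$ turns the law of $(Y',X')$ given $L=l$ into its law given $L=l-1$.

Call the tag *rigid* if the law of $L$ is within $\eta$ of uniform in total variation, and there is a finite set of *claims* $z$, each with a level $l(z)$ and a score $\psi(y',z)\in\{0,1\}$, such that:

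- **(R1)** some rule $z=z(L,X')$ has $l(z)=L$ and $\psi(Y',z)=1$ with probability at least $1-\eta$;
- **(R2)** with probability at least $1-\eta$, all claims with $l(z)\ne L$ satisfy $\mathbb E[\psi(Y',z)\mid L,X']\le p_0$.

**Lemma 2.** *A movable tag gives $\Delta\le1/m$. A rigid tag gives $\Delta\ge\delta$.*

*Proof.* Suppose the tag is movable. Given $T(X)$ with $L=l\ge2$, lower the level to $l-1$, apply the kernel to $X'$, and use $W_{l-1}$ as the last feature. Jointly with $Y$, the result has the law of $X$ given $L=l-1$. For $l=1$ output anything. The simulated and true laws share mass at least $1-1/m$, so (3) applies.

Suppose the tag is rigid. Take actions $(z,w)$ with gain
$$u=\psi(Y',z)\,\mathbb I\{C_{l(z)}\in w\}.$$
This is a function of $Y$ and the action. The rule in (R1), together with $w=W_L$, shows that $G_u(X)\ge p_1-\eta$.

Given $T(X)$, an action with $l(z)=L$ has expected gain at most $\gamma_L$. On the event in (R2), every other action has expected gain at most $p_0\le\gamma_L$. Hence
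$$G_u(T(X))\le\mathbb E\gamma_L+\eta\le p_0+3\eta,$$
and $\Delta\ge p_1-p_0-4\eta=\delta$. ∎

Suppose $L$ is uniform and $(Y',X')$ is given, for each level, by an HMM with the same label alphabets. Then $(Y,X)$ is an HMM of size polynomial in $m$ and the sizes of these models. It draws, emits and remembers $L$, generates the tag, and then generates the code blocks one at a time. It emits a blank instead of $W_i$ for $i\ge L$, remembers $W_L$, and emits it last.

### 5.2 Proof of Theorem 2(b)

Take $I_0<a$. Given $N$, let $m$ be the least multiple of $s$ with $m\ge(\log N)/a$. Let $q$ be the largest power of two with $q^2e^{mI_0}\le N$. Then $q\ge N^{c'}$ for some $c'>0$ and all large $N$.

Let $X'$ be uniform among the $Q=q^{\lfloor p_0q\rfloor}$ polynomials over $\mathbb F_q$ of degree less than $\lfloor p_0q\rfloor$. Let $Y'=(J,X'(J))$, with $J$ independent and uniform on $\mathbb F_q$. By (4) at most $N$ labels are used. Add unused ones to reach $N$.

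Under $P_0$, let $L$ be uniform and independent of $(Y',X')$. This tag is movable by the identity kernel, so $\Delta\le a/\log N$.

Under $P_f$, let $L=f(X')$, where $f$ maps polynomials to levels. Take the polynomials as claims, with $l(z)=f(z)$ and score $\mathbb I\{z(J)=X'(J)\}$. The claim $z=X'$ gives (R1). Distinct polynomials agree at fewer than $p_0q$ points, which gives (R2). For uniformly random $f$, the expected distance of the law of $L$ from uniform is at most $\frac12\sqrt{m/Q}=o(1)$. Thus $P_f$ has $\Delta\ge\delta$ for a fraction $1-o(1)$ of all $f$.

All these distributions share the same conditional distribution given $T(X)$. For random $f$, the levels in the sample are independent and uniform unless two of the sampled polynomials coincide. Therefore
$$d_{TV}\big(P_0^n,\mathbb E_fP_f^n\big)\le n^2/(2Q).$$
A test with errors at most $1/3$ forces this distance to be at least $1/3-o(1)$. So $n\ge\sqrt Q/2\ge\exp(N^c)$ for a suitable $c>0$ and all large $N$. ∎

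### 5.3 Proof of Theorem 3(b)

A *local sampler* draws a seed sequence from an HMM and outputs a string $Z=(Z_1,\dots,Z_n)$ over at most three letters. Each $Z_j$ is a given function of at most four seed symbols. Consider pairs of local samplers $Z^0,Z^1$, of the same output length, that satisfy one of the following:

- *Yes:* $Z^0$ and $Z^1$ have the same law.
- *No:* for $e=0,1$, the string $Z^e$ lies outside the support of $Z^{1-e}$ with probability at least $1/2$.

Graph isomorphism reduces to this problem. For a graph with $\nu$ vertices, draw $\nu^2$ independent uniform vertices. For each pair of draws, record whether they are equal, adjacent or neither. With probability at least $1-\nu e^{-\nu}>1/2$ every vertex is drawn. The record then cannot arise from a nonisomorphic graph with $\nu$ vertices.

For quadratic residuosity, let $\nu$ be the modulus and $t$ the given unit. Consider $t^er^2\bmod\nu$ with $r$ uniform on $\{0,\dots,\nu-1\}$. If $t$ is a square, the laws for $e=0,1$ agree. Otherwise, each value with $r$ a unit lies outside the other support, and at least $8/15$ of the residues are units. The binary digits of $r$ form an HMM whose state records whether they agree so far with those of $\nu-1$.

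To make these samplers local we use the perfect randomized encodings of Applebaum, Ishai and Kushilevitz [17]:

> If $f$ has polynomial-time uniform circuits of logarithmic depth, one can construct in polynomial time a map $\hat f(x,\omega)$ in which every output bit depends on at most four input bits. For uniform $\omega$, the law of $\hat f(x,\omega)$ depends only on $f(x)$, and different values of $f(x)$ give disjoint supports.

Modular multiplication has such circuits [18]. Encode the single function $(\nu,t,e,r)\mapsto t^er^2\bmod\nu$, and then fix $\nu,t,e$. This gives the two local samplers.

It remains to turn a pair of samplers into a tag. Let $L$ be uniform, and write $L-1$ with $k=\lceil\log_2m\rceil$ binary digits. For each digit, of value $e$ say, run sampler $e$ independently $R$ times. Let $X'$ consist of all the seeds. For each run, with output $Z$, let $Y'$ contain $(J,Z_J)$, where $J$ is a fresh uniform index. Choose $R=O(n+\log k)$, divisible by four, such that
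$$(1-1/n)^{R/4}\le p_0,\qquad ke^{-R/8}\le\eta.$$
Given $L$, this is an HMM of polynomial size. In each run it draws $J$ first and remembers the four seed symbols that determine $Z_J$.

In the Yes case, a seed of either sampler can be converted into a seed of the other: compute $Z$, and draw the other seed conditionally on the same output. This gives the correct joint law with $(J,Z_J)$, so the tag is movable.

In the No case, define a claim of level $l$ as follows. For each digit of $l-1$, of value $e$, it selects $R/4$ of the corresponding runs. For each selected run it names a string outside the support of $Z^{1-e}$. The score is one if every named string agrees with the pair $(J,Z_J)$ of its run.

Naming the true outputs gives (R1), by Hoeffding's inequality. If $l\ne L$, then for some digit all $R/4$ named strings differ from the true outputs. The indices $J$ are independent of $(L,X')$, so the conditional expected score is at most $(1-1/n)^{R/4}$. This gives (R2), and the tag is rigid.

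Finally, take $I_0<a$. Since $\log N'\le kR\log(3n)$, some $m$ polynomial in $n$ satisfies $\log N'\le(a-I_0)m$. Then $1/m\le a/\log N$ by (4), and Lemma 2 completes the reduction. ∎

### 5.4 Proof of Theorem 3(c)

We first make a tag from two arbitrary observations $A,B$ of a label $Y_0$. Let $Y'$ consist of $m$ blocks, each of $R$ independent copies of $Y_0$. Let $L$ be independent and uniform. The vector $X'$ observes each copy through $A$ in the blocks before $L$ and through $B$ in block $L$. It is blank in later blocks.

**Lemma 3.** *If $\operatorname{def}(A,B)=0$, this tag is movable. If $\operatorname{def}(A,B)\ge\rho$ and $\theta:=e^{-2R\rho^2/9}\le\min(p_0,\eta/m)$, it is rigid.*

*Proof.* In the first case, erase block $l$ and convert block $l-1$ from $A$ to $B$.

In the second case, (3) gives a gain $u$ with $\bar u:=\mathbb E\,u(Y_0,B)\ge G_u(A)+\rho$. A claim is $(l,b_1,\dots,b_R)$. It scores one if the labels $Y_{l,1},\dots,Y_{l,R}$ of block $l$ satisfy
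$$\frac1R\sum_ru(Y_{l,r},b_r)\ge\bar u-\rho/3.$$
By Hoeffding's inequality, reporting block $L$ fails with probability at most $\theta$. This proves (R1).

Let $\phi(A)=\max_b\mathbb E[u(Y_0,b)|A]$, so that $\mathbb E\phi(A)\le\bar u-\rho$. Except with probability $m\theta$, the average of $\phi$ is at most $\bar u-2\rho/3$ in every block before $L$. In a blank block, every $b$ has $\mathbb E\,u(Y_0,b)\le\bar u-\rho$. The labels are conditionally independent given $(L,X')$. A conditional application of Hoeffding's inequality therefore bounds the expected score of every claim with $l\ne L$ by $\theta$. This proves (R2). ∎

For a single block, the same estimates give, for every $R$,
$$\operatorname{def}(A,B)\ge\rho\quad\Longrightarrow\quad\operatorname{def}(A^R,B^R)\ge1-3e^{-2R\rho^2/9},\tag{5}$$
where the label is $Y_0^R$.

Next we encode linear programs. An *allocation problem* has a set $\mathcal R$ of resources, a supply vector $b\in[0,1]^{\mathcal R}$, and a set $\mathcal J$ of at least three clients. Client $j$ has a nonempty finite list of options $o\in[0,1]^{\mathcal R}$. These are supported in a set $\Gamma_j$ with $1\le|\Gamma_j|\le\Lambda$.

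The problem is *feasible* if there are probability vectors $(\lambda_{j,o})_o$ with $\sum_{j,o}\lambda_{j,o}\,o\le b$. It has *shortage* $\mu$ if some prices $\pi\in[0,1]^{\mathcal R}$ satisfy
$$\sum_jc_j-\langle\pi,b\rangle\ge\mu,\qquad c_j=\min_{o\text{ an option of }j}\langle\pi,o\rangle.$$

Let the labels be $\mathcal R\sqcup\mathcal J$, and write $e_y$ for the unit vector of label $y$. Define the nonnegative vectors
$$\beta_j=e_j+\sum_{r\in\Gamma_j}e_r,\qquad\alpha_{j,o}=\beta_j-o,\qquad\alpha_r=b(r)e_r.$$
Let $H$ be at least twice every coordinate of $\sum\alpha$ and $\sum\beta$. Add the vectors $\alpha_*=H\mathbf 1-\sum\alpha$ and $\beta_*=H\mathbf 1-\sum\beta$. With $\Omega=H(|\mathcal R|+|\mathcal J|)$, put
$$\mathbb P(Y_0=y,A=i)=\alpha_i(y)/\Omega,\qquad\mathbb P(Y_0=y,B=j)=\beta_j(y)/\Omega.$$
The label $Y_0$ is uniform in both models.

**Lemma 4.** *If the problem is feasible, then $\operatorname{def}(A,B)=0$. If it has shortage $\mu$, then $\operatorname{def}(A,B)\ge\mu/((\Lambda+1)\Omega)$.*

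*Proof.* In the feasible case, send the signal $(j,o)$ to $j$ with probability $\lambda_{j,o}$. Send a signal $r$ with $b(r)>0$ to $j$ with probability $\sum_o\lambda_{j,o}\,o(r)/b(r)$. Send all remaining mass to $*$. By feasibility this is a kernel. Output $j$ receives the vector
$$\sum_o\lambda_{j,o}(\beta_j-o)+\sum_o\lambda_{j,o}\,o=\beta_j.$$
By subtraction, output $*$ receives $\beta_*$.

Given prices $\pi$, take the actions $\mathcal J\cup\{*\}$, with gain vectors $u_*=0$ and
$$u_j(y)=\begin{cases}\pi(y),&y\in\Gamma_j,\\ c_j-\sum_{r\in\Gamma_j}\pi(r),&y=j,\\ -\Lambda,&\text{otherwise.}\end{cases}$$
The gains lie in $[-\Lambda,1]$, and $u_j(j)\le0$. Since $\langle\beta_j,u_j\rangle=c_j$, we have $\Omega G_u(B)\ge\sum_jc_j$. For the signals of $A$:

- $\langle\alpha_r,u_j\rangle\le b(r)\pi(r)$.
- $\langle\alpha_{j,o},u_j\rangle=c_j-\langle\pi,o\rangle\le0$.
- If $j'\ne j$, then $\langle\alpha_{j',o},u_j\rangle\le-\Lambda+|\Gamma_{j'}|\le0$.
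- The coordinates of $\alpha_*$ lie in $[H/2,H]$, and there are at least two clients other than $j$. So $\langle\alpha_*,u_j\rangle\le H\Lambda-2\Lambda(H/2)=0$.

Hence $\Omega G_u(A)\le\langle\pi,b\rangle$. Rescaling the gains to $[0,1]$ finishes the proof. ∎

**Lemma 5.** *From a quantified Boolean formula one can construct in polynomial time HMMs for $(Y_0,A)$ and $(Y_0,B)$, with $Y_0$ uniform, and an inverse polynomial $\rho>0$, such that $\operatorname{def}(A,B)=0$ if the formula is true and $\operatorname{def}(A,B)\ge\rho$ if it is false.*

*Proof.* We may assume that the formula has $n$ variables and consists of quantifiers followed by clauses with at most three variables each.

*Arithmetization.* Following [11], start from the polynomial $1$. Multiply it in turn by the multilinear polynomial of each clause, and then eliminate the quantifiers from the inside out. After each of these operations, linearize each of the $n$ variables in turn.

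List the resulting polynomials in reverse order as $g_0,\dots,g_k$, so that $g_k=1$. Each has degree at most two in every variable, $g_0$ is the constant truth value, and $k$ is polynomially bounded. Work over $\mathbb F_q$ for a prime $q\in[4k,8k]$.

Step $i$ acts on one coordinate. Write $x[t]$ for $x$ with this coordinate replaced by $t$, and $\xi$ for its original value. Then
$$g_i(x)=\Phi_i\big(x,\;t\mapsto g_{i+1}(x[t])\big),$$
where $\Phi_i(x,f)$ is one of
$$\varphi(x)f(\xi),\qquad f(0)f(1),\qquad1-(1-f(0))(1-f(1)),\qquad(1-\xi)f(0)+\xi f(1).$$
These correspond to a clause $\varphi$, a universal quantifier, an existential quantifier and a linearization. For a clause, we let the step act on one of its variables. Each step thus involves at most three coordinates of $x$.

*The allocation problem.* A *state* is a triple $(i,x,v)$ with $0\le i\le k$, $x\in\mathbb F_q^n$ and $v\in\mathbb F_q$. It is *correct* if $g_i(x)=v$. There is one resource and one client for each state. All supplies equal one, except that the resources $(0,x,1)$ have supply zero. Client $(i,x,v)$ has these options:

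- one unit of its own resource;
- if $i<k$, for each polynomial $f$ of degree at most two with $\Phi_i(x,f)=v$, the amount $1/q$ of each resource $(i+1,x[t],f(t))$, $t\in\mathbb F_q$;
- if $i=k$ and $v=1$, the zero vector.

Its set $\Gamma$ consists of its own resource and, for $i<k$, all resources $(i+1,x[t],v')$. We may take $\Lambda=q^2+1$ and $H=2+2(q^2+1)(q^3+1)$. Then $\Omega=2H(k+1)q^{n+1}$.

Suppose the formula is true. Incorrect clients take their own resource, which has supply one. Correct clients with $i<k$ use $f(t)=g_{i+1}(x[t])$, and those with $i=k$ use the zero option. Each correct resource with $i\ge1$ then supplies $1/q$ to exactly $q$ clients. The correct resources with $i=0$ are unused. So the problem is feasible.

Suppose the formula is false. Give correct resources price zero, and give an incorrect resource $(i,x,v)$ price $(1-2/q)^{k-i}$. For an incorrect client, every permitted $f$ differs from $t\mapsto g_{i+1}(x[t])$. The two agree at no more than two points, so this option costs at least $(1-2/q)^{k-i}$. Hence every client's cheapest option costs exactly the price of its own resource.

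These costs cancel against $\langle\pi,b\rangle$ except at the states $(0,x,1)$, all of which are incorrect. The shortage is therefore
$$q^n(1-2/q)^k\ge q^n/2.$$
Lemma 4 gives the assertion with $\rho=1/\big(4(\Lambda+1)H(k+1)q\big)$.

*The models are HMMs.* Write each label and each signal as a header followed by the $n$ coordinates of $x$. The header gives the type of the symbol, $i$, $v$, and the option if there is one. The signal $*$ has blank coordinates.

For a label with index $i$, let $E$ be the set of at most six coordinates involved in steps $i-1$ and $i$. If the label and a signal other than $*$ have positive joint probability, their coordinates agree outside $E$. Subject to this, the joint probability depends only on the two headers and the coordinates in $E$, and it is computable in polynomial time. The same is true for the signal $*$.

The model can therefore first draw the headers and the coordinates in $E$, from polynomially many possibilities, and keep them as its hidden state. It then generates the other coordinates independently and uniformly, copying them to the signal unless the signal is $*$. ∎

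Deciding quantified Boolean formulas is PSPACE-complete. Apply Lemmas 5, 3 and 2 with $R=O(\rho^{-2}\log m)$. The resulting HMM has $\Delta\le1/m$ if the formula is true, and $\Delta\ge\delta$ otherwise. By (4), $\log N$ is at most $m\log m$ times a polynomial in the length of the formula. A polynomially large $m$ therefore ensures $1/m\le(\log N)^{-1+\epsilon}$, or $1/m\le\tau$ for constant $\tau$. This proves hardness. Membership follows from the next lemma.

**Lemma 6.** *Given HMMs for $(Y,A)$ and $(Y,B)$, one can compute $\operatorname{def}(A,B)$ to any fixed accuracy in polynomial space.*

*Proof.* Let $F(K)=d_{TV}(P_{YB},P_{Y,K(A)})$. Fix $\zeta>0$ and put $t_0=\lceil\zeta^{-2}\log|\mathcal B|\rceil+1$. For $t\le t_0$ define recursively
$$K_t(b|A)\ \propto\ \exp\Big(\zeta\sum_{t'<t}\mathbb E[u_{t'}(Y,b)\mid A]\Big).$$
Here $u_t(y,b)$ is the indicator that $P_{YB}(y,b)$ exceeds an approximation of $P_{Y,K_t(A)}(y,b)$. The approximation is computed deterministically, with error at most $\zeta/(|\mathcal Y||\mathcal B|)$.

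Set $F_t(K)=\mathbb E\,u_t(Y,B)-\mathbb E\,u_t(Y,K(A))$. Then $F_t\le F$ and $F_t(K_t)\ge F(K_t)-\zeta$. Apply the regret bound for exponential weights [19, Theorem 2.2] separately to each value of $A$ and average. For every kernel $K$ this gives
$$\sum_tF_t(K_t)\le\sum_tF_t(K)+\frac{\log|\mathcal B|}\zeta+\frac{\zeta t_0}8 .$$
By (3), $\min_tF(K_t)$ is within $3\zeta$ of $\operatorname{def}(A,B)$.

A single bit $u_t(y,b)$ is obtained from the earlier functions $u_{t'}$ by a bounded number of nested loops over strings of polynomial length, using polynomial precision. The same holds for an approximation of $F(K_t)$. Recompute the earlier bits recursively whenever they are needed. Only bits pass between levels of the recursion, so rounding errors do not accumulate. The depth $t_0$ is polynomial, and each level uses polynomial space. ∎

### 5.5 Proof of Theorem 4

Let $r$ be the nesting depth of bindings in $F$, and put $k=2^{r+2}$. For $e\in\{0,1\}$ define an allocation problem as follows. The resources are $(i,\sigma)$ with $0\le i\le k$ and $\sigma\in\{0,1\}$. The clients are $(i,\sigma)$ with $i<k$. Client $(i,\sigma)$ takes one unit of either $(i,\sigma)$ or $(i+1,\sigma)$, and these two resources form its set $\Gamma$. All supplies equal one, except that $(0,0)$ and $(k,1-e)$ have supply zero.

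For $e=0$ the problem is feasible. For $e=1$, the $k$ clients with $\sigma=0$ share only $k-1$ units, so there is shortage one. Apply Lemmas 4, 3 and 2, with the same $H$, $m$ and $R=O(\log m)$ in both cases. We obtain distributions $P^0,P^1$ on common alphabets, with $\Delta\le1/m$ and $\Delta\ge\delta$ respectively. Since $m\log2\le\log N=O(m\log m)$, it remains to show that $F$ does not distinguish them.

Every label of the allocation model, and every signal except $*$, has a *position* $i$ and a *side* $\sigma$. A signal $(j,o)$ inherits them from $j$. For a cut $0\le c<k$, flip the side of all symbols whose position exceeds $c$. By the definition of $\alpha$ and $\beta$, this carries the joint probability of a label and a signal for $e=0$ to that for $e=1$, unless their positions are $c$ and $c+1$.

The tag has $mR$ slots, and each element of $\mathcal Y$, $\mathcal X$ or $\mathcal T$ has at most one such symbol in each slot. A vector $\mathbf c$ of cuts, one for each slot, thus defines a bijection $\Pi_{\mathbf c}$ of each of these alphabets. It commutes with $T$.

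Call $\mathbf c$ *$j$-safe* for an assignment $\mathbf v$ of variables if, in every slot, the cut is at distance at least $2^{j+1}$ from $0$, from $k$, and from all positions occurring in $\mathbf v$. We claim that every expression $\varphi$ of depth at most $j$ then satisfies
$$\varphi^{P^0}(\mathbf v)=\varphi^{P^1}(\Pi_{\mathbf c}\mathbf v).$$

The claim holds for $P(y,x)$, which is a product of one factor for each slot and a factor that $\Pi_{\mathbf c}$ does not affect. It clearly holds for the other basic expressions, and it is preserved when a function is applied.

Suppose $\varphi$ binds a variable of an expression $\chi$ of depth at most $j-1$, and let $w$ be a value of that variable. In each slot where $w$ has a position, move the cut by $2^j$: downward if the position exceeds the cut, and upward otherwise. The new vector $\mathbf c'$ is $(j-1)$-safe for $(\mathbf v,w)$, and $\Pi_{\mathbf c'}$ agrees with $\Pi_{\mathbf c}$ on $\mathbf v$ and $w$. By induction,
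$$\chi^{P^0}(\mathbf v,w)=\chi^{P^1}(\Pi_{\mathbf c}\mathbf v,\Pi_{\mathbf c}w).$$
Since $\Pi_{\mathbf c}$ is a bijection, the two multisets of values agree. This proves the claim.

Apply the claim to $F$, with the empty assignment and all cuts at $k/2$. ∎

## 6 Concluding remarks

For finite alphabets, mutual information separates the hypotheses (2) up to the tolerance $\kappa(\delta)/\log N$. This is the exact limit for tests with a bounded sample size when the conditional distribution is known. It is also the exact limit for polynomial-time algorithms on hidden Markov models, unless both quadratic residuosity and graph isomorphism can be solved in randomized polynomial time.

The lower bounds are worst-case statements, and they leave room for sharper bounds for particular losses or models. We have not treated the boundary case $a=\kappa(\delta)$, or determined the exact complexity between tolerances of order $1/\log N$ and $(\log N)^{-1+\epsilon}$. Our threshold also concerns arbitrary finite action sets. If only $N$ actions are allowed, the worst-case excess risk can be smaller, and the corresponding threshold remains to be found.
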